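# A Tight Worst-Case Bound on the Number of Integer Variables for the Rural Postman Problem with Time Dependent Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Sun gave an arc-path integer program for the Rural Postman Problem with Time Dependent Travel Times. We determine how few integer variables a reformulation can have in the worst case, if it must be correct for all nonnegative linear costs. We construct instances with $K$ required arcs and $2^{O(\log^5K)}$ time intervals. For every fixed $0<\sigma<1$, each formulation of them with at most $2^{K^\sigma}$ inequalities needs $(1-\sigma-o(1))K\log_2K$ integer variables, even if these variables are unbounded. Binary variables attain this bound whenever the instance size and its integer data are at most $2^{K^{o(1)}}$. For the polytope of arc-path alternation sequences, which omits the timing constraints, $(\frac12+o(1))K\log_2K$ binary variables suffice at polynomial size, and the constant $\frac12$ is optimal for binary variables.

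**Keywords:** Time Dependent, Rural Postman Problem, Arc-Path Formulation, Mixed Integer Extended Formulation, Lower Bound.

## 1 Introduction

Consider a directed network $D(V,A)$ with a depot $v_0$ and a set $A_R$ of $K$ required arcs, where the travel time of an arc is a step function of the departure time. The Rural Postman Problem with Time Dependent Travel Times (RPPTDT) asks for a closed walk from $v_0$ that covers $A_R$ with least total travel time.

Tan and Sun [1] formulated the RPPTDT as a mixed integer program. Its combinatorial constraints define the polytope of arc-path alternation sequences (APAS), and its timing constraints assign a time interval to each traversal. They strengthened the program by cutting planes and proposed strengthening it further. Later algorithms for time dependent arc routing appear in [2,3]. A sufficiently strong system of inequalities makes integrality conditions redundant. We ask how many of these conditions can be removed when arbitrary inequalities and auxiliary variables are allowed.

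Lower bounds on the number of integer variables were initiated in [4] and developed in [5,6]. The closest result is due to Cevallos, Weltge and Zenklusen [5]. They showed that small formulations of the traveling salesman polytope on $K$ cities need $\Omega(K/\log K)$ integer variables, while $O(K\log K)$ suffice. Their method turns the mixed integer program into one approximate linear program for the whole polytope, to which lower bounds such as [7,8] apply. That method cannot give more than $O(K)$, since dynamic programming yields a linear program of size $2^{O(K)}$. It also charges each general integer variable as logarithmically many bits. The midpoint lemma of [9] charges one bit, but it needs midpoints of solutions to be forbidden, and here they are allowed.

We obtain the order $K\log K$, with the exact leading constant, for general integer variables and every size $2^{K^\sigma}$. The instances have quasi-polynomially many time intervals. The main idea is to apply the slicing argument of [5] to *averages* of about $\log^3K$ tours. Making an average integral costs one bit per integer variable and tour, while the cost of slicing is paid once for the whole average. We then show that no small linear program containing many of these averages can be nearly valid.

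The last step uses the odd set inequalities behind [7], a truncated planted density as in [10] (see also [8]), and the decomposition into dense parts of [11,12]. The tours of an average are made nearly independent by conditioning, as in correlation rounding [13].

Sect. 2 defines the model, and Sect. 3 states the results and proves the upper bounds. The hard instances are constructed in Sect. 4 and interpreted as scheduling problems in Sect. 5. Sect. 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

Logarithms are to base 2. We keep the notation of [1].

**Constants**

- $n,m,K$: the numbers of vertices, arcs and required arcs.
- $H$: the number of time intervals $[T_{ij}^{h-1},T_{ij}^h]$ of an arc.
- $D_{ij}^h>0$: the travel time of $(i,j)$ for a departure in interval $h$.
- $T$: the largest of the starting time $t_0$, the breakpoints and the travel times, all of which are nonnegative.

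**Decision variables**

- $x_{ij}^k$ indicates that $(i,j)$ is the $k$th serviced arc.
- $y_{ij}^k$ indicates that $(i,j)$ lies on the $k$th connecting path.
- $\delta_{ij}^{k,h}$ and $\gamma_{ij}^{k,h}$ indicate, in addition, that this service or traversal starts in interval $h$.

A *schedule* consists of an order of $A_R$, simple connecting paths that complete it to a closed walk from $v_0$, and an interval for each traversal. There must be departure times in these intervals, the first no earlier than $t_0$ and each other no earlier than the preceding arrival. Thus waiting is allowed, as in constraints (9)–(19) of [1]. The objective is
$$\sum_{k,h,(i,j)}D_{ij}^h\,\delta_{ij}^{k,h}+\sum_{k,h,(i,j)}D_{ij}^h\,\gamma_{ij}^{k,h}.\tag{1}$$

Let $P_{TD}$ be the convex hull of the vectors $(x,y,\delta,\gamma)$ of schedules.

Let $P_{APAS}$ be the convex hull of the binary solutions $(x,y)$ of constraints (2)–(8) of [1]. In these solutions $x$ is a permutation matrix. Each $y^k$ is a unit flow from the head of service $k-1$ to the tail of service $k$, subject to degree bounds of one. Services $0$ and $K+1$ stand for the depot.

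A *formulation* of either polytope $P$ is a polyhedron $Q$ with an affine map $\varphi$ to the space of $P$ and an affine map $\zeta$ to $\mathbb R^\beta$. Call $u\in Q$ *integral* if $\zeta(u)\in\mathbb Z^\beta$. We require:

- **(F1)** Every vertex of $P$ equals $\varphi(u)$ for some integral $u$.
- **(F2)** For every integral $u$, the vector $\varphi(u)$ is coordinatewise at least some point of $P$.

Condition (F2) says that no nonnegative linear cost is underestimated. The formulation has $\beta$ *integer variables*. They are *binary* if $\zeta(u)\in\{0,1\}^\beta$ for all integral $u$. Its *size* is the number of inequalities defining $Q$. Equations, continuous variables and the magnitudes of coefficients are unrestricted.

This covers the program of [1] with any valid cutting planes, and every exact mixed integer extended formulation in the sense of [5].

## 3 Results on the RPPTDT and APAS Polyhedra

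**Theorem 1.** *For every large $K$ there is an instance with $K$ required arcs, $O(K)$ vertices, $O(K^2)$ arcs and integer data with $H,T\le2^{O(\log^5K)}$, which has the following property. For every fixed $0<\sigma<1$, each formulation of $P_{TD}$ of size at most $2^{K^\sigma}$ has at least*
$$(1-\sigma-o(1))\,K\log K$$
*integer variables.*

The proof is given in Sect. 4 and Appendix A. The matching upper bound combines subset states [14] with logarithmic encoding [15].

**Theorem 2.** *For every instance with integer data and every integer $1\le g\le K$, the polytope $P_{TD}$ has a formulation of size $K^g\,\mathrm{poly}(n,m,H,T)$ with $K\lceil\log\lceil K/g\rceil\rceil$ binary variables.*

*Proof.* Divide the $K$ services into consecutive stages of $g$ services, the last possibly shorter. Build an acyclic network with nodes $(k,v,t,S)$. Here $k$ services have been made, the postman is at $v$ at integer time $t\le2T$, and $S$ is the set of arcs serviced so far in the current stage. A transition waits one unit, traverses an arc, or services a required arc outside $S$. In the last two cases it names an interval containing $t$.

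Take unit flows from $(0,v_0,t_0,\emptyset)$ to the nodes with $k=K$ and $v=v_0$. The map $\varphi$ adds up the flow on corresponding transitions. Let $p_{a,j}$ be the flow that services $a$ in stage $j$. Give the stages distinct binary codes $c_j$, and impose
$$\sum_jp_{a,j}=1,\qquad \sum_jp_{a,j}c_j\ \text{ is an integer vector}\qquad(a\in A_R).$$

The earliest feasible departure times of a schedule are integers, so (F1) holds.

A convex combination of distinct binary vectors is an integer vector only if it is trivial. Hence all $p_{a,j}$ are binary at an integral point. A path services $a$ at most once per stage, so every path in a flow decomposition services each required arc exactly once. Replacing the closed parts of its connecting walks by waiting gives a schedule. This proves (F2). $\square$

If $n,m,H,T\le2^{K^{o(1)}}$, the choice $g=\lfloor K^\sigma/(2\log K)\rfloor$ matches Theorem 1. With $g=1$, the two theorems show that the worst-case number of integer variables at size $\mathrm{poly}(n,m,H,T)$ is $(1+o(1))K\log K$.

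Without the timing constraints, half as many suffice. The idea is that of the Sarvanov–Doroshko assignment neighborhood, see [16].

**Theorem 3.** *For every network, $P_{APAS}$ has a formulation of size $\mathrm{poly}(n,m)$ with $\lfloor K/2\rfloor\lceil\log K\rceil$ binary variables.*

*Proof.* Let $\Pi^k_{aa'}$ be the linear relaxation of the constraints on $y^k$ when services $k-1$ and $k$ are $a$ and $a'$. It is a flow polytope with integer vertex capacities, so it is integral.

Let $x$ be doubly stochastic, and let $p^k_{aa'}\ge0$ have marginals $x^{k-1}$ and $x^k$. Put $y^k=\sum_{a,a'}y^k_{aa'}$, where $y^k_{aa'}$ satisfies the system of $\Pi^k_{aa'}$ with right-hand sides multiplied by $p^k_{aa'}$. Give the required arcs distinct binary codes $c_a$, and require $\sum_ax_a^kc_a$ to be an integer vector for even $k$. Condition (F1) is clear.

At an integral point, $x^k$ is binary for even $k$. Write $x$ as a convex combination of permutation matrices. One marginal of each $p^k$ is a point mass, so $p^k_{aa'}$ is the total weight of the permutations with $a,a'$ in places $k-1,k$. Attach $y^k_{aa'}/p^k_{aa'}\in\Pi^k_{aa'}$ to each such permutation. This expresses $(x,y)$ as a convex combination of points of $P_{APAS}$. $\square$

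**Theorem 4.** *For every $K$ there is a network with $K$ required arcs and $2K+1$ vertices such that the following holds. For fixed $0<\varepsilon<\frac12$ and large $K$, each formulation of $P_{APAS}$ of size at most $2^{K^{\varepsilon/8}}$ whose integer variables are binary has more than $(\frac12-\varepsilon)K\log K$ of them.*

Theorem 4 is proved in Appendix B.

## 4 The Hard Instances

We reduce Theorem 1 to a statement about permutations of the *items* $[N]=\{1,\dots,N\}$, where $N=bd$. Cut a permutation $\pi$ into $b$ consecutive blocks of $d$ items. For $W\subseteq[N]$, let $\mathrm{odd}_W(\pi)$ be the number of blocks containing an odd number of items of $W$. If $|W|$ is odd, then $\mathrm{odd}_W(\pi)\ge1$.

**Theorem 5.** *Fix $\sigma,\varepsilon>0$. Let $N=bd$ be large, with $\log^4N\le d\le2\log^4N$. Let $Q$ be a polyhedron defined by $r$ inequalities and any equations, and let $\zeta$ be an affine map to $\mathbb R^\beta$. Suppose there are affine functions $F_W$, for $|W|$ odd, such that*

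1. *$F_W\le N$ on $Q$, and $F_W\ge0$ at all integral points of $Q$;*
2. *each permutation $\pi$ has an integral point $u_\pi$ with $F_W(u_\pi)=\mathrm{odd}_W(\pi)-1$ for all odd $W$.*

*If $\beta\le(1-\sigma-3\varepsilon)N\log N$, then $r+1\ge2^{N^{\sigma+\varepsilon}}/N$.*

Appendix A contains the proof. The instances are generated as follows.

**Procedure 4.1**

1. Put $d=\lceil\log^4K\rceil$. Write $K=b(d+1)+p$ with $0\le p\le d$, and put $N=bd$.
2. Join $v_0$ to a vertex $v_1$ by a path of $p+1$ arcs, the last $p$ of which are required. Join $v_1$ to a vertex $v_2$ by $b$ internally disjoint paths of two arcs. Their first arcs are required and are called *gates*.
3. For $e\in[N]$ add a required arc $(s_e,s'_e)$. Add all arcs $(v_2,s_e)$, $(s'_e,v_0)$ and $(s'_e,s_{e'})$ with $e\ne e'$. The arcs of this step are *inner* arcs.
4. List the $d$-subsets of $[N]$ as $S_1,\dots,S_H$. *Route $h$* runs from $v_2$ to $v_0$ through the required arcs of $S_h$ in increasing order.
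5. Put $\ell=p+2d+4$ and $M=b\ell+1$. In interval $h$, start with travel time 1 on every arc. Add $M(H-h)$ on the arc leaving $v_0$. Add $Mh$ on each arc entering $v_0$. Add $M$ on each inner arc outside route $h$.
6. Let $t_0=0$. All arcs have the same $H$ consecutive intervals, starting at $0$, each of length $(K+1)(n+1)(MH+M+2)$.

Each interval is longer than the total travel time of any schedule. Hence an assignment of intervals to traversals is feasible exactly when it is nondecreasing along the walk.

*Proof of Theorem 1.* The stated bounds on the instance hold because $H\le N^d$. Let $C$ be the objective (1), and let $\xi_h$ count the traversals that enter $v_0$ and start in interval $h$. For odd $W$ put
$$C_W=C+\sum_{h:\,|S_h\cap W|\text{ odd}}\xi_h .$$
We claim that $C_W\ge bMH+M$ for every schedule.

The visits to $v_0$ cut the walk into excursions. Each uses one gate, so there are at least $b$ of them. An excursion whose first and last intervals are $h\le h'$ costs at least $MH+M(h'-h)$.

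Suppose that $C_W<bMH+M$. Then there are exactly $b$ excursions, and each uses a single interval $h$ and follows route $h$. Their sets $S_h$ cover $[N]$ and therefore partition it, so one of them meets $W$ in an odd number of items. Each excursion has $\ell$ arcs. Thus $C_W\ge bMH+b\ell+1=bMH+M$, a contradiction.

Conversely, the blocks of a permutation $\pi$ give a schedule. Sort them by their index $h$ and run one excursion for each, in interval $h$ and through a new gate. This schedule has $C=bMH+b\ell$ and $C_W=C+\mathrm{odd}_W(\pi)$.

Now take a formulation of size at most $2^{K^\sigma}$. Add the constraints $C=bMH+b\ell$, $\xi\ge0$ and $\sum_h\xi_h=b$, and put $F_W=C_W-C-1$. By the claim, (F1) and (F2), the two conditions of Theorem 5 hold, with $r\le2^{K^\sigma}+H$. Since $N=(1-o(1))K$, its conclusion fails for every fixed $\varepsilon>0$ and large $K$. Hence $\beta>(1-\sigma-3\varepsilon)N\log N$. $\square$

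Each $C_W$ is itself the objective (1) for a table of travel times that differs from the given one by at most 1 in each entry. These tables all have the same schedules. Thus Theorem 1 remains true if (F2) is weakened to correctness of the minimum travel time for these tables.

## 5 Application in Scheduling

In the scheduling model of [1], vertices are machine states, required arcs are jobs, and the remaining arcs are transitions between states. Procedure 4.1 can be read as such a machine with $K$ jobs. Theorems 1 and 2 therefore apply to that model, for the same notion of formulation and the same bounds on the data.

In the worst case, a program of size $\mathrm{poly}(n,m,H,T)$ needs asymptotically as many integer variables as there are bits in the job order. Replacing binary variables by integer positions or integer starting times cannot lower this count to first order.

## 6 Conclusions

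For integer instances with $n,m,H,T\le2^{K^{o(1)}}$, the worst-case number of integer variables in an RPPTDT formulation of size $2^{K^\sigma}$ is $(1-\sigma+o(1))K\log K$. The count is the same for binary and for general integer variables. At size polynomial in these parameters, the APAS polytope needs half as many binary variables.

Two restrictions remain. Theorem 1 uses quasi-polynomially many time intervals, and we do not know whether it holds with polynomially many. Theorem 4 is proved only for binary variables.

## Appendix A: The Lower Bound for General Integer Variables

Sect. A.1 collects standard tools, and Sect. A.2 gives a criterion for large nonnegative rank. Sect. A.3 constructs the averages to which the criterion is applied in Sect. A.4.

### A.1 Standard Tools

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Take affine functions that are nonnegative on a polyhedron with $r$ inequalities, and evaluate them at points of that polyhedron. By Farkas' lemma, the resulting matrix has nonnegative rank at most $r+1$ [17].

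The flatness theorem provides an increasing polynomial $\mathrm{Flt}$ with the following property [5, Theorem 9]. If a convex body in $\mathbb R^k$ contains no integer point, then some nonzero integer linear form varies by at most $\mathrm{Flt}(k)$ on it. The next lemma is the slicing argument of [5] in the form we need.

**Lemma 1.** *Assume condition 1 of Theorem 5. Let $\mathcal S$ be a nonempty finite multiset of integral points, and let $\eta>0$. There is an affine subspace $\mathcal A$, containing at least a fraction $(1+\mathrm{Flt}(\beta)(N+\eta)/\eta)^{-\beta}$ of $\mathcal S$, such that all $F_W\ge-\eta$ on $Q\cap\mathcal A$.*

*Proof.* Try $\mathcal A=\zeta^{-1}(\mathrm{aff}\,\zeta(\mathcal S))$. This works if $\zeta(\mathcal S)$ is a single point. Otherwise, suppose that $F_W(u)<-\eta$ for some $u\in Q\cap\mathcal A$, and put $t=\eta/(N+\eta)$.

Then $F_W<0$ on $(1-t)u+t\,\mathrm{conv}\,\mathcal S$, so the image of this set under $\zeta$ has no integer point. The image is a translate of $t\,\mathrm{conv}\,\zeta(\mathcal S)$. Apply flatness in the lattice of integer points of $\mathrm{aff}\,\zeta(\mathcal S)$. It gives a nonconstant affine function with at most $1+\mathrm{Flt}(\beta)/t$ values on $\zeta(\mathcal S)$.

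Keep the points with the most frequent value and repeat. The dimension of $\zeta(\mathcal S)$ drops each time. $\square$

For $f:\mathbb F_2^E\to\mathbb R$ and $X\subseteq E$, put $\hat f(X)=\mathbb E_wf(w)(-1)^{\sum_{e\in X}w_e}$. We use a standard level inequality.

**Lemma 2.** *If $|f|\le1$, $1\le p\le s$ and $\theta\ge\max(\mathbb E|f|,2^{-s})$, then $\sum_{|X|\le p}\hat f(X)^2\le(4s/p)^p\theta^2$.*

*Proof.* Hypercontractivity [18] states that $\sum_Xt^{|X|}\hat f(X)^2\le(\mathbb E|f|^{1+t})^{2/(1+t)}$ for $0\le t\le1$. For $t=p/s$, the right side is at most $\theta^{2/(1+t)}\le4^p\theta^2$. $\square$

### A.2 A Criterion for Large Nonnegative Rank

Let $\mathcal Y$ be a nonempty finite family of arrays $Y=(Y_c)_{c\in\mathcal C}$, and let $R_c>0$ for $c\in\mathcal C$. A nonempty subfamily $\mathcal Z$ is *$R$-spread on $\mathcal C'\subseteq\mathcal C$* if, for every $J\subseteq\mathcal C'$, each value of $Y_J$ occurs in at most a fraction $\prod_{c\in J}R_c^{-1}$ of $\mathcal Z$.

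Let $\Omega$ be a nonempty finite set. Let $\chi_c(w,Y)\in\{\pm1\}$ depend only on $w\in\Omega$ and $Y_c$, and put $\chi_J=\prod_{c\in J}\chi_c$. All expectations below are uniform.

**Lemma 3.** *Let $\Delta\ge2$ be an integer with $1\le|\mathcal C|\le2^\Delta$, and let $\mathcal Y$ be $4R$-spread on $\mathcal C$. Suppose that*
$$\sum_{J\subseteq\mathcal C',\,|J|=j}\bigl|\mathbb E_{Y\in\mathcal Z}\mathbb E_w\,f\chi_J\bigr|\le8^{-j}\bigl(\mathbb E|f|+8^{-\Delta}\bigr)\tag{2}$$
*whenever $\mathcal Z\subseteq\mathcal Y$ is $R$-spread on $\mathcal C'$, $f:\Omega\to[-1,1]$ and $1\le j\le2\Delta+1$. If $c_0\ge\frac12$ and the matrix*
$$G(w,Y)=\sum_{c\in\mathcal C}\frac{1-\chi_c(w,Y)}2-c_0$$
*is nonnegative, then its nonnegative rank is at least $2^\Delta/(8|\mathcal C|)$.*

*Proof.* Put $\Psi=\sum_{|J|\le2\Delta}\chi_J$. Inequality (2) with $f=1$ gives $\mathbb E\Psi\ge\frac57$. Moreover,
$$\Psi(1-\chi_c)=\sum_{|J|=2\Delta,\ c\notin J}(\chi_J-\chi_{J\cup\{c\}}),$$
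whose expectation is at most $4\cdot8^{-2\Delta}$ by (2). Therefore
$$\mathbb E\,\Psi G\le2|\mathcal C|\,8^{-2\Delta}-\tfrac5{14}\le-\tfrac14.\tag{3}$$

Next we show that all $a:\Omega\to[0,1]$ and $a':\mathcal Y\to[0,1]$ satisfy
$$\mathbb E\,\Psi aa'\ge-2^{1-\Delta}.\tag{4}$$
By linearity we may take $a'$ to be the indicator of a subfamily.

Partition this subfamily as follows. Choose a maximal set $J_0$, possibly empty, such that some value of $Y_{J_0}$ occurs in at least a fraction $\prod_{c\in J_0}R_c^{-1}$ of the remaining arrays. Remove the arrays with this value as a part $\mathcal Z$, and repeat.

By maximality, $\mathcal Z$ is $R$-spread on $\mathcal C\setminus J_0$. Since $\mathcal Y$ is $4R$-spread, the family from which $\mathcal Z$ was removed has density at most $4^{-|J_0|}$ in $\mathcal Y$. So the parts with $|J_0|=j$ have total density at most $4^{-j}$.

On a part, write $J=J_1\cup J'$ with $J_1\subseteq J_0$ and $J'\cap J_0=\emptyset$. There $\chi_{J_1}$ depends only on $w$. Applying (2) to each $f=a\chi_{J_1}$ gives
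$$|\mathbb E_{\mathcal Z}\mathbb E_w\Psi a|\le\tfrac97\,2^{|J_0|}.$$
Hence the parts with $|J_0|>\Delta$ contribute at least $-\frac972^{-\Delta}$ to the left side of (4).

Suppose that $|J_0|\le\Delta$. For $|J'|\le\Delta$, all choices of $J_1$ occur in $\Psi$. These terms of $\Psi a$ add up to $2^{|J_0|}f\sum_{|J'|\le\Delta}\chi_{J'}$, where
$$f=a\prod_{c\in J_0}\frac{1+\chi_c}2\in[0,1].$$
By (2), their expectation on the part is at least
$$2^{|J_0|}\Bigl(\mathbb Ef-\tfrac17(\mathbb Ef+8^{-\Delta})\Bigr)\ge-\tfrac174^{-\Delta}.$$
The terms with $|J'|>\Delta$ contribute at least $-2^\Delta\cdot\frac278^{-\Delta}$, again by (2). Adding the estimates proves (4).

Finally, $G\le|\mathcal C|$. So each term of a nonnegative factorization of $G$ can be written as $|\mathcal C|\,aa'$ with $a,a'$ as in (4). Comparing (3) and (4) gives the result. $\square$

### A.3 Averages of Permutations

Assume the hypotheses of Theorem 5, including the bound on $\beta$. Put
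$$\lambda=\log N,\qquad\Delta=\lceil N^{\sigma+\varepsilon}\rceil,\qquad s=3d\Delta,\qquad\rho=N^{\sigma+2\varepsilon}.$$
Thus $s/\rho=N^{-\varepsilon+o(1)}$. Let $q$ be a power of 4 with $\lambda^3\le q<4\lambda^3$.

A *tuple* is a sequence $Y=(\pi^1,\dots,\pi^q)$ of permutations, and its average is $u_Y=\frac1q\sum_iu_{\pi^i}\in Q$. It has $qN$ *positions*, grouped by the blocks of the permutations into $qb$ *cells*. The *excess* of a set of positions is its size minus the number of distinct items on it. Removing positions does not increase the excess.

**Lemma 4.** *There are an affine subspace $\mathcal A$, a nonempty set of* free *positions, and a nonempty family $\mathcal Y$ of tuples that agree on all other positions, with the properties below. A cell is called* live *if it has a free position, and* dead *otherwise.*

- *(a) All $u_Y$ with $Y\in\mathcal Y$ lie in $\mathcal A$, and all $F_W\ge-1/(2q)$ on $Q\cap\mathcal A$.*
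- *(b) For $Y\in\mathcal Y$, the free positions of any $j\le2\Delta+1$ live cells have excess at most $d\lambda^{-1/2}j$.*
- *(c) For each set $U$ of free positions, each value of $Y_U$ occurs in at most a fraction $\rho^{-|U|}$ of $\mathcal Y$.*
- *(d) Each live cell has at least $d\lambda^{-1/4}$ free positions.*
- *(e) Let $L\subseteq\mathbb F_2^N$ be spanned by the all-ones vector and the incidence vectors of the item sets of dead cells. There is a set $I$ of items such that $L$ projects bijectively onto $\mathbb F_2^I$, and no item of $I$ occurs at a free position.*

*Proof.* **Step 1: many averages are integral.** Let $A_j$ count the sequences of $j$ permutations with integral average, so $A_1=N!$. If the averages of two such sequences have equal $\zeta$ modulo 2, their concatenation has an integral average. By Cauchy–Schwarz, $A_{2j}\ge A_j^2\,2^{-\beta}$. Hence the family $\mathcal Y_0$ of tuples with integral average satisfies
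$$|\mathcal Y_0|\ge(N!)^q2^{-\beta q}\ge N^{(\sigma+3\varepsilon-o(1))qN}.\tag{5}$$

**Step 2: near independence.** Choose $Y$ uniformly in $\mathcal Y_0$, and let $h_i$ be the entropy of $\pi^i$ given $\pi^1,\dots,\pi^{i-1}$. The permutations are exchangeable, so $N\lambda\ge h_1\ge\dots\ge h_q\ge0$.

Put $g=\sqrt q$. Given $\sum_{i\le g}\zeta(u_{\pi^i})$ modulo $q$, the first $g$ permutations are independent of the others. The mutual information between the two groups is therefore at most $\beta\log q$. By exchangeability this reads
$$g(h_g-h_{q-g+1})\le\sum_{i\le g}h_i-\sum_{i>q-g}h_i\le\beta\log q .$$
Since $\beta\le N\lambda$ and $g\ge\lambda^{3/2}$, we obtain
$$\sum_{i>g}(h_{g+1}-h_i)\le g\beta\log q+gN\lambda\le qN.$$

Condition on the first $g$ permutations. The left side above is the expected relative entropy of the conditional law of $Y$ with respect to the product of its $q$ marginals. With probability at least $\frac12$, this relative entropy is at most $2qN$. With probability at least $\frac34$, the conditional support has at least $|\mathcal Y_0|/(4(N!)^g)$ tuples.

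Fix a value for which both hold. Let $\mu$ be the resulting uniform law, and let $\nu=\nu_1\times\dots\times\nu_q$ be the product of its marginals. The support of $\mu$ still has the size given on the right of (5).

**Step 3: few repeated items.** For $\pi$ in the support of $\nu_i$, choose a set $U_i(\pi)\subseteq[N]$ of positions maximizing
$$\rho^{|U|}\,\nu_i\{\pi':\pi'_U=\pi_U\}.$$
Call these positions *predictable*. Two facts follow.

First, comparison with the empty set shows that the permutations with $U_i(\pi)=U$ have at most $\rho^{|U|}$ distinct restrictions to $U$.

Second, let $U'$ be disjoint from $U$, and give each position in $U'$ a list of at most $s$ items. Comparison with $U\cup U'$, followed by summation over the values on $U\cup U'$, shows that
$$\nu_i\{\pi:U_i(\pi)=U\text{ and }\pi\text{ obeys the lists}\}\le(s/\rho)^{|U'|}.\tag{6}$$

In a tuple, call a set of $j\le2\Delta+1$ cells *crowded* if its unpredictable positions have excess greater than $d\lambda^{-1/2}j$. Call the tuple *bad* if some collection of disjoint crowded sets covers at least $qb\lambda^{-1/4}$ cells.

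In a bad tuple, at least $qN\lambda^{-3/4}$ unpredictable positions repeat an item that an earlier permutation has in the same crowded set. Specify the collection, the predictable positions and the repeating positions. There are at most $(qb+1)^{qb}3^{qN}=2^{O(qN)}$ choices.

Under $\nu$, reveal the permutations in order. Each repeating position has a list of at most $d(2\Delta+1)\le s$ items, determined by the earlier permutations. By (6),
$$\nu(\text{bad})\le2^{O(qN)}(s/\rho)^{qN\lambda^{-3/4}}=2^{-\Omega(qN\lambda^{1/4})}.$$
The data processing inequality for relative entropy gives
$$\mu(\text{bad})\le\frac{2qN+1}{\log(1/\nu(\text{bad}))}=o(1).$$
Discard the bad tuples from the support of $\mu$.

**Step 4: slicing and fixing.** Apply Lemma 1 to the remaining averages with $\eta=1/(2q)$, and keep the tuples whose averages lie in $\mathcal A$. This gives (a) and loses a factor $N^{O(\beta)}=N^{o(qN)}$.

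For each tuple choose a maximal collection of disjoint crowded sets. By the pigeonhole principle, restrict to tuples that agree on

- the set of predictable positions and the set of cells covered by the collection, losing a factor $2^{O(qN)}$;
- the items on the predictable positions, losing at most a factor $\rho$ per position;
- the items in the covered cells, losing at most a factor $N^{qN\lambda^{-1/4}}$.

Declare the positions in the last two items fixed, and all others free. By maximality of the collections, (b) holds. Both (a) and (b) persist when we pass to a subfamily and fix more positions.

**Step 5: the remaining properties.** Maintain a set $I$ such that the current space $L$ projects bijectively onto $\mathbb F_2^I$. When $L$ grows, its projection remains surjective, so $I$ can be extended. Throughout, $|I|\le qb+1$. Apply the following operations for as long as possible.

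- If (c) fails for some value on a set $U$, fix that value. This loses at most a factor $\rho^{|U|}$.
- If a live cell violates (d), fix its free positions to their most frequent joint value. The total loss from these operations is at most $N^{qN\lambda^{-1/4}}$.
- If an item of $I$ is not at a fixed position of $\pi^i$, fix it at its most frequent position in $\pi^i$. The total loss from these operations is at most $N^{q(qb+1)}=N^{O(qN/\lambda)}$.

Each operation fixes a new position, so the process ends, and then (c)–(e) hold. All losses in Steps 4 and 5 together are at most $\rho^{qN}N^{o(qN)}$. By (5), at least $N^{(\varepsilon-o(1))qN}>1$ tuples remain. Hence some position is still free. $\square$

### A.4 Proof of Theorem 5

Take the objects of Lemma 4, and let $\mathcal C$ be the set of live cells. Choose an item $e_0$ that occurs at a free position in some tuple. It lies in at most $q-1$ dead cells.

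Identify item sets with vectors in $\mathbb F_2^N$, and put $\Omega=\{e_0\}+L^\perp$. Every $W\in\Omega$ has odd size. It meets a dead cell in an odd number of items exactly when that cell contains $e_0$.

Let $\chi_c(W,Y)=-1$ if cell $c$ contains an odd number of items of $W$, and $+1$ otherwise. Then
$$G(W,Y):=qF_W(u_Y)+\tfrac12=\sum_{c\in\mathcal C}\frac{1-\chi_c(W,Y)}2-c_0$$
for a constant $c_0\ge\frac12$. By (a), this matrix is nonnegative and has nonnegative rank at most $r+1$.

Let $p_c$ be the number of free positions in $c$, and put $R_c=(\rho/4)^{p_c}$. By (c), $\mathcal Y$ is $4R$-spread. It remains to verify (2).

Let $\mathcal Z$ be $R$-spread on $\mathcal C'$. Let $J\subseteq\mathcal C'$ have $j$ cells, where $1\le j\le2\Delta+1$, and $p$ free positions in total. By (d),
$$d\lambda^{-1/4}j\le p\le s.$$
Let $X(Y)$ be the set of items occurring an odd number of times on these positions. By (e), $X(Y)\subseteq[N]\setminus I$. Also
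$$\chi_J(W,Y)=\phi_J(W)(-1)^{|W\cap X(Y)|},$$
where the sign $\phi_J$ comes from fixed positions and does not depend on $Y$.

An item on these positions but outside $X(Y)$ occurs at least twice. By (b), such items occupy at most $2d\lambda^{-1/2}j\le2\lambda^{-1/4}p$ positions. So a given set $X$ arises from at most $2^pp^pN^{2\lambda^{-1/4}p}$ values of $Y_J$. Therefore
$$\Pr_{Y\in\mathcal Z}[X(Y)=X]\le\bigl(8pN^{2\lambda^{-1/4}}/\rho\bigr)^p.$$

By (e), no nonzero vector of $L^\perp$ is supported in $I$, and $\dim L^\perp=N-|I|$. Thus restriction to $[N]\setminus I$ identifies $\Omega$ with a full cube. Put $\theta=\mathbb E|f|+8^{-\Delta}\ge2^{-s}$. Cauchy–Schwarz and Lemma 2, applied to $f\phi_J$ on this cube, give
$$\begin{aligned}
\bigl|\mathbb E_{\mathcal Z}\mathbb E_Wf\chi_J\bigr|^2
&\le\max_X\Pr[X(Y)=X]\sum_{|X|\le p}\widehat{f\phi_J}(X)^2\\
&\le\bigl(32sN^{2\lambda^{-1/4}}/\rho\bigr)^p\theta^2\le N^{-\varepsilon p/2}\theta^2.
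\end{aligned}$$

Here $p\ge\lambda^3j$, and there are at most $(qb)^j\le N^j$ sets $J$. Hence (2) holds for large $N$. Lemma 3 yields
$$r+1\ge\frac{2^\Delta}{8qb}\ge\frac{2^{N^{\sigma+\varepsilon}}}N.\qquad\square$$

## Appendix B: The Lower Bound for the APAS Polytope

*Proof of Theorem 4.* Take required arcs $(s_e,s'_e)$ for $e\in[K]$, together with all arcs $(v_0,s_e)$, $(s'_e,v_0)$ and $(s'_e,s_{e'})$ with $e\ne e'$. Every connecting path is nonempty. So the coordinate sum on $P_{APAS}$ is at least $2K+1$. The vertices attaining this value are the $K!$ *direct* sequences, in which each connecting path is one arc.

Suppose a formulation has size $r$ and $\beta\le(\frac12-\varepsilon)K\log K$ binary variables. Choose an integral preimage of each direct sequence, and fix $\zeta$ to its most frequent value on them. Add the equation that the coordinate sum is $2K+1$. By (F2), the resulting polyhedron maps into the convex hull of the direct sequences. It contains preimages of at least $K^{(1/2+\varepsilon-o(1))K}$ of them. If $K$ is odd, keep only those with the most frequent last service.

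Let cell $c$ consist of services $2c-1$ and $2c$, and put $R_c=R=K^{1+\varepsilon}$. Choose a maximal set $J_0$ of cells on which some value has relative frequency at least $(4R)^{-|J_0|}$, and keep the sequences with that value. They form a family $\mathcal Y$ that is $4R$-spread on the set $\mathcal C$ of remaining cells. Since $(4R)^{K/2}=K^{(1/2+\varepsilon/2+o(1))K}$, we have $|\mathcal Y|>1$ and $\mathcal C\ne\emptyset$.

All sequences in $\mathcal Y$ service the same set $E$ of required arcs in the cells of $\mathcal C$. Let $\Omega$ consist of the vectors of odd weight in $\mathbb F_2^{E\sqcup\mathcal C}$, extended by zero to the other required arcs and cells. If cell $c$ contains $e,e'$, put $\chi_c=(-1)^{w_c+w_e+w_{e'}}$.

For any direct sequence, count the cells with $\chi_c=-1$, and add $w_e$ for the last service $e$ if $K$ is odd. This count is odd, so it is at least 1. It is a linear function of the variables $y^{2c}_{s'_es_{e'}}$ and $x^K$. Hence the matrix $G$ of Lemma 3, with $c_0=1$, is nonnegative and has nonnegative rank at most $r+1$.

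To verify (2), put $\Delta=\lceil K^{\varepsilon/7}\rceil$, $s=9\Delta$ and $\theta=\mathbb E|f|+8^{-\Delta}$. Extend $f$ by zero to a function $f_0$ on the full cube. For $|J|=j$ we have $\mathbb E_wf\chi_J=2\hat f_0(X)$, where $X$ consists of $J$ and the $2j$ arcs in its cells.

Different sets $J$ give different sets $X$. In an $R$-spread family, each $X$ has probability at most $(2j)!\,R^{-j}\le s^{2j}R^{-j}$. Cauchy–Schwarz over all pairs $(J,X)$, together with Lemma 2 for $p=3j$, bounds the left side of (2) by
$$2\bigl(K^js^{2j}R^{-j}\bigr)^{1/2}(4s)^{3j/2}\theta=2\bigl(64s^5K^{-\varepsilon}\bigr)^{j/2}\theta\le8^{-j}\theta .$$
Lemma 3 gives $r+1\ge2^\Delta/(4K)$. Hence $r>2^{K^{\varepsilon/8}}$ for large $K$. $\square$
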